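# CHECKING AN ADDITIVE MODEL WITH FEWER LABELS THAN PARAMETERS VIA CANCELLING SUBSAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Subsampling tests of a semiparametric model usually start by fitting its unknown functions. We ask how many responses are needed if the model is only to be checked. We consider an additive model in $q\ge3$ independent covariates, each uniform on $M$ levels, with unrestricted effects and Gaussian errors of known variance. The covariates of $N$ units are visible, where $M^{1+\delta}\le N\le M^{q/2-\delta}$, and $n$ units may be labeled, once each. Up to constant factors in $n$, we determine the largest number of residual degrees of freedom of any subsample, and the minimax $L_2$ separation rate against departures with bounded kurtosis. There are two thresholds, both far below the number of parameters. Checking becomes possible at $n_1=M(M/N)^{2/(q-2)}$ labels. Each further degree of freedom then costs order $n_1$ labels, until at $n_2=(Mn_1)^{1/2}$ the rate improves abruptly by a power of $M$. A one-stage chi-square test attains the rate, although its subsample may require an exhaustive search. No pilot study or sequential sampling does better.

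*Key words and phrases:* Additive model, generalized Hamming weights, lack-of-fit test, large-scale data set, minimax rate, optimal sampling.

## 1. Introduction

In many large-scale data sets the covariates are cheap and the responses are not, so one must decide which units to label (Wang, Yu and Singh (2017)). Han, Ma, Ren and Wang (2023) studied this decision for model checking. Their null model contains unknown univariate functions $g_1,\dots,g_q$. They use a pilot study to choose a sampling density and apply a weighted version of the test of Zheng (1996) to the residuals. Their analysis requires the $g_k$ to be estimated so well that the estimation error is negligible.

A large pool suggests another route: select units on which the unknown functions cancel. Can a model then be checked with too few labels to fit it, and with what power?

We answer this for an additive model whose covariates have many levels, such as crossed factors or rounded measurements. The answer is governed by $D(n)$, the largest number of residual degrees of freedom of a subsample of size $n$. The table gives its order and that of the separation rate under the assumptions of Section 2. Here $c$ is a small constant and $C$ a large one.

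| Budget | $D(n)$ | Separation rate |
|---|---|---|
| $n\le cn_1$ | $0$ | $\infty$ |
| $Cn_1\le n\le cn_2$ | $n/n_1$ | $(n_1/n)^{1/4}$ |
| $Cn_2\le n\le N$ | $n\log(n/n_2)/\log M$ | $\{n\log(n/n_2)/\log M\}^{-1/4}$ |

For example, take $q=4$ and $N=M^{3/2}$. The model has about $4M$ parameters, yet it can be checked with order $M^{1/2}$ labels. Near $n=M^{3/4}$, multiplying the budget by a constant improves the rate from $M^{-1/16}$ to $M^{-3/16}(\log M)^{1/4}$.

Testing is known to be cheaper than learning in other settings; see Balcan et al. (2012) and Kong and Valiant (2018). Those results use a bound on the size of the regression function, whereas our level must hold over a whole linear space. Battey and Reid (2026) discuss model assessment without estimation of nuisance parameters. For noiseless linear properties over finite fields, Ben-Sasson, Harsha and Raskhodnikova (2005) reduced testing to the checking of linear dependencies.

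The closest earlier work concerns short dependencies modulo 2 among sparse vectors, called even covers, and the scale $n_1$ is known from it. Feige, Kim and Ofek (2006) found many even covers of this size in random instances with $q=3$ and $N\asymp M^{1.4}$. Guruswami, Kothari and Manohar (2022) and Hsieh, Kothari and Mohanty (2023) established the same scale, up to logarithms, for arbitrary hypergraphs. The scale $n_2$ is the usual first-moment threshold for a set to contain more units than levels.

These results do not bound the number of independent dependencies that can share one small set of units, and that number determines the power. Our main step is a sharp bound on it: below $n_2$, overlapping dependencies are no more economical than disjoint ones, up to a constant. To our knowledge, this bound and the resulting testing rate are new.

Section 2 gives the procedure and the results, and Section 3 concludes. The Appendix states four technical lemmas. Sections S1–S3 contain the proofs.

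## 2. Methodology

### 2.1. Problem and assumptions

Write $[M]=\{1,\dots,M\}$. For $X_i\in[M]^q$, let
$$Y_i=\sum_{k=1}^q g_k(X_{ik})+L(X_i)+\varepsilon_i,\qquad i=1,\dots,N,$$
where the functions $g_k:[M]\to\mathbb R$ are arbitrary. Limits are taken as $M\to\infty$.

**Assumption 1.** The $X_i$ are independent and uniform on $[M]^q$, with $q\ge3$ fixed.

**Assumption 2.** The errors are independent $N(0,1)$ variables, independent of the covariates.

**Assumption 3.** $M^{1+\delta}\le N\le M^{q/2-\delta}$ for a fixed $\delta>0$.

Thus the pool is larger than the model, but with probability tending to one no covariate vector is repeated.

Fix $B\ge2$. We test $\mathbb H_0:L=0$ against
$$\mathcal L(\rho)=\big\{L:\ \mathbb E\{L(X)\mid X_k\}=0\text{ for all }k,\ \ \|L\|_2\ge\rho,\ \ \|L\|_4\le B\|L\|_2\big\},$$
where the norms refer to the uniform law. Here $\|L\|_2$ is the distance of the regression function from the additive model. No smoothness is imposed.

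A *procedure* sees all covariates and labels at most $n$ distinct units. Each choice may be randomized and may depend on the earlier labels. It has level $\alpha$ if its rejection probability under $\mathbb H_0$ is at most $\alpha$ for every $g$.

A *cell* is an element of $[M]^q$. A *level* is a pair $(k,a)$, and it is used by the cells $x$ with $x_k=a$. For a set $S$ of units or cells, let $v(S)$ be the number of levels it uses and $A_S$ its $|S|\times qM$ incidence matrix. Define
$$\operatorname{df}(S)=|S|-\operatorname{rank}(A_S),\qquad D(n)=\max_{S\subset[N],\,|S|\le n}\operatorname{df}(S).$$
Finally, put
$$n_1=M\Big(\frac MN\Big)^{2/(q-2)},\quad n_2=M\Big(\frac MN\Big)^{1/(q-2)},\quad n_3=M\Big(\frac MN\Big)^{1/(q-1)},$$
$$\Psi(n)=\Big\lfloor\frac n{n_1}\Big\rfloor+\frac{n\log_+(n/n_2)}{\log M}.$$
By Assumption 3, each term of the sequence $1,n_1,n_2,n_3,M$ exceeds the previous one by a factor of at least a fixed power of $M$. Also, $\Psi(bn)\ge b\Psi(n)$ for positive integers $b$.

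### 2.2. Cancelling subsamples

We use two kinds of subsample. The constants $c_0,c_1$ below are small and $K$ is large. They depend only on $q$ and are fixed in the proofs.

A *trade* of order $\ell$ consists of $\ell$ positive and $\ell$ negative cells, all distinct, such that every level it uses occurs in exactly one cell of each sign. The signed sum of any additive function over a trade is zero. Join two cells by one *link* for each level they share. A trade is *regular* if

- any $j\le c_0\ell$ of its cells span at most $5j/4$ links, and
- at most $\ell/2$ pairs of its cells are joined by more than one link.

A set $S$ of at most $n$ cells is *$m$-crowded* if

- it uses at most $m$ levels of each covariate,
- $|S|-v(S)\ge c_1n\log(n/n_2)/\log M$,
- at most $n^2m^{-1/2}$ ordered pairs of its cells, equal cells included, share a level, and
- at most $n^2m^{-3/2}$ ordered pairs of distinct cells share two or more levels.

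The procedure has two steps.

**Step 1 (Sampling).** Put $\ell=\lceil Kn_1\rceil$ and $J=\lfloor\min\{n/(2\ell),(M/\ell)^{1/2}\}\rfloor$.

(a) If $2\ell\le n\le Kn_2$, draw $S$ uniformly from the subsets of the pool that are unions of $\lceil J/2\rceil$ regular trades of order $\ell$, no two of which share a level.

(b) If $Kn_2<n\le Kn_3$, put $m=\lfloor n/(2q)\rfloor$ and draw $S$ uniformly from the $m$-crowded subsets of the pool.

(c) If $n>Kn_3$, put $m=\lfloor M\{n/(2N)\}^{1/q}\rfloor$ and choose $m$ levels of each covariate at random. Let $S$ be the set of units in the resulting box, provided it is $m$-crowded.

If no subsample is produced, do not reject.

**Step 2 (Testing).** Label $S$, and let $\Pi$ be the orthogonal projection onto $\ker A_S^\top$. Reject if the residual sum of squares $\|\Pi Y_S\|^2$ exceeds the upper $\alpha$ quantile of $\chi^2_{\operatorname{df}(S)}$.

This test has level $\alpha$ in finite samples.

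### 2.3. Asymptotic results

In this subsection $n=n(M)\le N$ is any sequence of budgets.

**Theorem 1.** *Suppose Assumptions 1 and 3 hold. There are $c,C>0$, depending only on $q$ and $\delta$, such that with probability tending to one,*
$$\Psi(cn)\le D(n)\le\Psi(Cn).$$
*The lower bound is attained by the subsample of Step 1.*

The next theorem converts degrees of freedom into power.

**Theorem 2.** *Suppose Assumptions 1–3 hold, and fix $\alpha,\beta\in(0,1)$. There are $c,C>0$, depending only on $q,\delta,B,\alpha,\beta$, with the following properties.*

*(i) Uniformly over $\rho>0$ and over all level-$\alpha$ procedures,*
$$\inf_{g,\ L\in\mathcal L(\rho)}\Pr(\text{reject})\le\alpha+\rho^2\,\Psi(Cn)^{1/2}+o(1).$$

*(ii) If $\rho^4\Psi(cn)\ge1$, the procedure of Section 2.2 has power at least $1-\beta-o(1)$, uniformly over $g$ and $L\in\mathcal L(\rho)$.*

**Corollary 1.** *Under the same conditions, let $\alpha+\beta<1$ and $(\log M/n_2)^{1/4}\le\rho\le1$. The number of labels needed for level $\alpha$ and power $1-\beta$ over $\mathcal L(\rho)$ is of exact order*
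$$\min\{n_1\rho^{-4},\ n_2\}.$$

The middle regime of the table depends on exact cancellation. To see this, consider the varying-coefficient model $\sum_kZ_{ik}g_k(X_{ik})$, in which the ones in $A_S$ are replaced by the multipliers $Z_{ik}$.

**Proposition 1.** *Suppose Assumptions 1 and 3 hold, and the $Z_{ik}$ have a joint density given the $X_i$. Then the two bounds of Theorem 1 hold for the varying-coefficient design, with the term $\lfloor n/n_1\rfloor$ deleted from $\Psi$.*

**Remark 1.** Theorem 1 also holds for ranks modulo 2. The only change is to use $\pm1$ characters in the proof of Lemma A.1. It therefore gives the generalized Hamming weights (Wei (1991)) of the binary code with parity-check matrix $A_{[N]}^\top$. In particular, the $r$th weight has order $\min(rn_1,n_2)$ for $1\le r\le n_2/\log M$. The shortest even cover is the case $r=1$.

## 3. Concluding remarks

A large pool allows an additive model to be checked long before it can be fitted, and the labels can be chosen from the covariates alone.

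The result has three limitations. The lower bound uses unrestricted effects, so it does not apply to a null class with a known bound on the $g_k$. The variance is taken as known because, without replication, an unstructured departure can imitate extra noise. Finally, Step 1(c) runs in polynomial time and already works with $o(M)$ labels, but we have no efficient implementation of Steps 1(a) and 1(b).

## Appendix: Technical lemmas

For a set $S$ of units, take a matrix whose columns are integer vectors forming a basis of $\ker A_S^\top$. Denote its rows by $u_e$, $e\in S$. Call $S$ *$\lambda$-tight* if these rows can be divided into at most $\lambda$ linearly independent families. This property does not depend on the basis.

Assumptions 1 and 3 hold throughout. The constants $c$ and $C$ may change from line to line.

**Lemma A.1.** *Let $1\le\lambda\le j\le M$ be integers and let $\phi\ge0$. For some $C_0=C_0(q)$, the expected number of $\lambda$-tight sets $S\subset[N]$ with $|S|=j$ and $\operatorname{df}(S)\ge\phi j$ is at most*
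$$\begin{cases}\{C_0(\lambda/n_1)^{q/2-1}\}^j,& j^2\le4\lambda M,\\[2pt] \{C_0(j/n_2)^{q-2}(j/M)^\phi\}^j,& j^2>4\lambda M.\end{cases}$$

**Lemma A.2.** *If $2\ell\le n\le Kn_2$, Step 1 produces a subsample with probability tending to one.*

**Lemma A.3.** *The same is true if $Kn_2<n\le N$.*

**Lemma A.4.** *Let $S$ be a fixed set of cells of a kind produced in Step 1. Relabel the levels of the $q$ covariates by independent uniform permutations. Let $L_S$ be the vector of values of $L$ at the relabeled cells, and let $Q=\|\Pi L_S\|^2$. Uniformly over $S$, $\rho$ and $L\in\mathcal L(\rho)$,*
$$\Pr\{Q<c\|L\|_2^2\operatorname{df}(S)\}\le CB^4/\operatorname{df}(S)+o(1).$$

## S1. Useful lemmas

We begin with three classical results.

**Lemma S.1 (Horn (1955)).** *A finite family of vectors can be divided into $\lambda$ linearly independent families if and only if every subfamily $T$ satisfies $|T|\le\lambda\operatorname{rank}(T)$.*

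**Lemma S.2 (Khintchine's inequality).** *If $\zeta_1,\dots,\zeta_b$ are independent and uniform on the unit circle, or on $\{-1,1\}$, then $\|\sum_i\zeta_i\|_d\le(db)^{1/2}$ for $d\ge2$.*

**Lemma S.3 (Diaconis and Shahshahani (1981)).** *For a uniform permutation $\pi$ of $[M]$ and any real function $f$,*
$$\operatorname{Var}f(\pi)\le\frac1M\sum_{a<b}\mathbb E\{f(\pi)-f(\pi\circ(a\,b))\}_+^2.$$

For a function of several independent permutations, these bounds add, by tensorization of the variance.

The last lemma is the minimal-fragment argument of Park and Pham (2024), in the form needed here. A *$p$-random set* contains each cell independently with probability $p$.

**Lemma S.4.** *Let $\mu$ be a measure of mass at most one on sets of at most $s$ cells, with $\mu\{F:T\subset F\}\le\kappa^{|T|}$ for every $T$. Let $W$ be a union of $t$ independent $p$-random sets, where $8\kappa\le p\le1$. Call $F$ served if there is $F'\subset F$ with $|F'|\le2^{-t}s$ such that $F'\cup W$ contains a member of the support of $\mu$. Then*
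$$\mathbb E\,\mu\{F\text{ is not served}\}\le t\,(4\kappa/p)^{\max(1,\,2^{-t}s)}.$$

*Proof.* Let $t=1$. Among members $F^*\subset F\cup W$ of the support, choose one that minimizes $|F^*\setminus W|$. Put $F'=F^*\setminus W$, so that $F'\subset F$.

For every set $Z$ that contains a member of the support, fix one such member $F(Z)$. If $Z=W\cup F'$, then $F(Z)\subset F\cup W$ and $F(Z)\setminus W\subset F'$. Minimality therefore gives $F'\subset F(Z)$. For $T\subset Z$ we have $\Pr(W=Z\setminus T)\le p^{-|T|}\Pr(W=Z)$. Hence
$$\mathbb E\,\mu\{|F'|>s/2\}\le\sum_Z\Pr(W=Z)\sum_{T\subset F(Z),\,|T|>s/2}(\kappa/p)^{|T|}\le(4\kappa/p)^{\lfloor s/2\rfloor+1}.$$

For general $t$, restrict $\mu$ to $\{|F'|\le s/2\}$ and take its image under $F\mapsto F'$. Given the first random set, this measure satisfies the hypotheses with $s/2$ in place of $s$. Repeat with the other random sets and add the losses. ∎

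## S2. Proofs of Lemmas

### Proof of Lemma A.1

The proof combines Rudin's (1960) use of independent characters with an encoding by a basis, a device also used by Golovnev, Regev and Weinstein (2018).

Fix $S$ of size $j$. Each covariate partitions $S$ into *blocks* of units with a common level. We regard a block as marked by its covariate. A given system of $q$ partitions with $v$ blocks in total occurs with probability at most $M^{v-qj}$. The expectation is therefore at most
$$(eN/j)^jM^{-qj}\sum M^v,\tag{S.1}$$
where the sum is over $\lambda$-tight systems with $\operatorname{df}\ge\phi j$.

Call $T\subset S$ *null* if $\sum_{e\in T}u_e=0$. Every block is null. In a tight system no $u_e$ vanishes, so no singleton is null.

We first count the null sets. Let $S_1,\dots,S_\lambda$ be the independent families, and let $\theta$ be uniform on $[0,2\pi)^{\operatorname{df}(S)}$. Within one family, the variables $\exp(\mathrm i\,u_e^\top\theta)$ are independent and uniform on the circle. By Lemma S.2, for $d\ge2$ the number of ordered $d$-tuples whose vectors sum to zero is
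$$\mathbb E\Big\{\sum_{e\in S}\exp(\mathrm i\,u_e^\top\theta)\Big\}^d\le\Big\{\sum_{h\le\lambda}(d|S_h|)^{1/2}\Big\}^d\le(d\lambda j)^{d/2}.$$
Since $d!\ge d^{d/2}$,
$$\#\{\text{null sets of size }d\}\le(\lambda j)^{d/2}.\tag{S.2}$$

We now encode a system in two stages. First list $r=j-\operatorname{df}(S)\le(1-\phi)j$ blocks whose indicators form a basis of the column space of $A_S$. They determine $\ker A_S^\top$, and hence the collection of null sets. Then list the remaining blocks, all of which belong to that collection.

Put $x=\min\{(4\lambda M)^{-1/2},1/j\}$, and give a block of size $d$ the weight $Mx^d$. The block sizes add up to $qj$, so the weights of a system multiply to $M^vx^{qj}$. The total weight available for one basis block is
$$qM\sum_{d\ge2}\binom jdx^d\le b:=qM(jx)^2.$$
Given the basis blocks, (S.2) bounds the total weight of all choices of the remaining blocks by
$$\prod_{T\ne\emptyset\text{ null}}(1+Mx^{|T|})^q\le\exp\Big\{qM\sum_{d\ge2}\Big(\frac j{4M}\Big)^{d/2}\Big\}\le e^{qj/2}.$$
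Consequently,
$$\sum M^v\le x^{-qj}e^{qj/2}\sum_{r\le(1-\phi)j}\frac{b^r}{r!}\le C^jx^{-qj}\max(1,b/j)^{(1-\phi)j}.$$

If $j^2\le4\lambda M$, then $x=(4\lambda M)^{-1/2}$ and $\max(1,b/j)\le qj/\lambda$. So (S.1) is at most $(CNM^{-q/2}\lambda^{q/2-1})^j$.

Otherwise $x=1/j$ and $b/j=qM/j$. So (S.1) is at most $\{CNM^{1-q}j^{q-2}(j/M)^\phi\}^j$.

The result follows from $n_1^{q/2-1}=M^{q/2}/N$ and $n_2^{q-2}=M^{q-1}/N$. ∎

### Proof of Lemma A.2

With probability $1-o(1)$ the pool consists of $N$ distinct cells, and it is then a uniform set of that size. It therefore suffices to find the trades in a $p$-random set with $p\le N/(2M^q)$. We apply Lemma S.4 twice. The use of a better constant $\kappa$ for small fragments, which avoids a logarithmic loss, follows Kahn, Narayanan and Park (2021) and Spiro (2023).

*A random target.* Take $\ell$ positive and $\ell$ negative slots. Link them by $q$ independent uniform perfect matchings, one for each covariate. The probability that some $j\le c_0\ell$ slots span more than $5j/4$ links is at most
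$$\sum_{1\le j\le c_0\ell}\binom{2\ell}j2^{qj}(j/\ell)^{5j/4}\le\sum_{1\le j\le c_0\ell}\{C(j/\ell)^{1/4}\}^j=o(1),$$
provided $c_0$ is small. The expected number of multiply linked pairs is at most $q^2$. Thus the pattern is regular with probability $1-o(1)$.

Take $J$ independent patterns conditioned to be regular. For each covariate, give its $J\ell\le M$ links distinct levels, uniformly at random. Regularity excludes triple links, so the slots become distinct cells. We obtain a union $F$ of $J$ regular trades, no two of which share a level. Let $\mu$ be its law.

*Inclusion probabilities.* Let $T$ be contained in a member of the support. Suppose it has $j$ cells, $r$ links and $h$ connected components, so that $v(T)=qj-r$.

There are at most $J^h(2\ell)^j$ ways to assign its cells to slots with each component in a single pattern. For each assignment, the required links are present with probability at most $2^j(e/\ell)^r$, where $2^j$ accounts for the conditioning. Given the patterns, the required levels occur with probability at most $(e/M)^{v(T)}$. Hence
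$$\Pr(T\subset F)\le\{C\ell(\ell M)^{-q/2}\}^j\prod_{i=1}^hJ(\ell/M)^{\Delta_i},\qquad\Delta_i=qj_i/2-r_i\ge0,$$
where component $i$ has $j_i$ cells and $r_i$ links.

If $j_i>c_0\ell$, its factor in the product is at most $J\le2^{j_i}$.

If $j_i\le c_0\ell$, then $r_i\le\lfloor5j_i/4\rfloor$, with $r_i=0$ when $j_i=1$. This gives $\Delta_i\ge\max(1,j_i/4)$. Since $J\le(M/\ell)^{1/2}$, the factor is then at most $(\ell/M)^{j_i/8}$.

Therefore $\Pr(T\subset F)\le\kappa^{|T|}$ for every $T$, where
$$\kappa=C\ell(\ell M)^{-q/2}\le CK^{-1/2}N/M^q.$$
If all components of $T$ have at most $c_0\ell$ cells, then $\kappa$ can be replaced by $\kappa M^{-a}$, for a fixed $a>0$.

*First application.* Use Lemma S.4 with $s=2\ell J$, $p=8\kappa$ and a constant $t$ such that $2^{-t}\le c_0/4$. The expected unserved mass is $o(1)$.

For a served $F$, the set $F'\cup W$ contains a member of the support, and at most $c_0\ell J/2$ of that member's cells lie outside $W$. So $\lceil J/2\rceil$ of its trades each miss at most $c_0\ell$ cells. Let $F''\subset F'\subset F$ be the set of cells missing from those trades. Its components have at most $c_0\ell$ cells.

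*Second application.* Given $W$, the image of the served mass under $F\mapsto F''$ satisfies Lemma S.4 with constant $\kappa M^{-a}$. Apply the lemma with $p=\kappa M^{-a/2}$ and $t'=\lfloor\log_2s\rfloor+1$ new random sets. The expected loss is at most $4t'M^{-a/2}=o(1)$. Since $2^{-t'}s<1$, with probability $1-o(1)$ the new sets contain some $F''$ entirely. This completes $\lceil J/2\rceil$ trades.

The union of all the random sets contains each cell with probability at most $\{8t+o(1)\}\kappa$. This is at most $N/(2M^q)$ for large $K$. ∎

### Proof of Lemma A.3

In both cases $M^{1/3}\le m\le n$. Consider at most $n$ cells drawn uniformly, with or without replacement, from a box of side $m$. The two pair counts in the definition of a crowded set have means $O(n^2/m)$ and $O(n^2/m^2)$. By Markov's inequality, they satisfy the required bounds with probability $1-o(1)$.

*Case (c).* The number of units in the box is binomial with mean $\{1/2+o(1)\}n$. It lies in $[n/3,n]$ with probability $1-o(1)$. Also,
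$$v(S)\le qm\le qn(n_3/n)^{(q-1)/q}\le n/6$$
for large $K$. Since $\log(n/n_2)\le(q/2)\log M$, the set is crowded if $c_1$ is small.

*Case (b).* Choose a uniform box of side $m$, and a uniform set $G$ of $2qm$ cells in it. The probability that some $j\le c_0m$ cells of $G$ use at most $3j/2$ levels is at most
$$\sum_{1\le j\le c_0m}\binom{qm}{\lfloor3j/2\rfloor}\binom{2qm}j\Big(\frac{3j}{2m}\Big)^{qj}\le\sum_{1\le j\le c_0m}\{C(j/m)^{q-5/2}\}^j=o(1),$$
provided $c_0$ is small. Condition $G$ on having no such subset and on satisfying the pair bounds.

Put $\phi=\log(n/n_2)/(2\log M)\le1/2$. Let $F$ be a minimal nonempty subset of $G$ with $v(F)\le(1-\phi)|F|$. It exists because $v(G)\le|G|/2$. The conditioning forces $|F|>c_0m$. Thus $|F|-v(F)\ge c_0\phi m$, and $F$ is crowded if $c_1$ is small.

For every set $T$ of cells,
$$\Pr(T\subset F)\le2(m/M)^{v(T)}(2qm^{1-q})^{|T|}.$$
By minimality, proper subsets $T$ of a possible $F$ satisfy $v(T)\ge(1-\phi)|T|$. The set $F$ itself satisfies $v(F)\ge(1-\phi)|F|-1$, and $M\le2^{|F|}$. It follows that $\Pr(T\subset F)\le\kappa^{|T|}$ for all $T$, with
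$$\kappa=8qm^{1-q}(m/M)^{1-\phi}\le C(n_2/n)^{q-5/2}N/M^q\le CK^{-1/2}N/M^q.$$
For $|T|\le c_0m$, the bound $v(T)\ge3|T|/2$ lets us replace $\kappa$ by $\kappa(m/M)^{1/2}\le\kappa M^{-a}$, for a fixed $a>0$.

Apply Lemma S.4 with $s=2qm$, $p=8\kappa$ and a constant $t$ such that $2^{-t}s\le c_0m$. Then apply it to the resulting fragments $F'$, exactly as in the second application above. With probability $1-o(1)$, the pool contains a possible value of $F$. ∎

### Proof of Lemma A.4

Normalize $\|L\|_2=1$, and write $L_e$ for the value at the relabeled cell $e$.

*Comparison with independent labels.* Suppose first that the levels used by $S$ receive independent uniform labels. If $e$ and $f$ share their levels in the set $U$ of covariates, then
$$\mathbb E(L_eL_f)=\mathbb E\big[\mathbb E\{L(X)\mid X_U\}^2\big]\in[0,1],$$
and this is zero when $|U|\le1$. Moreover, a product of values has mean zero if one of its cells shares no level with the others.

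For at most four cells, the true labels have the density
$$\{1+O(1/M)\}\prod\big(1-\mathbf 1\{\text{the two labels agree}\}\big)$$
with respect to independent labels. The product is over pairs of distinct levels of the same covariate, and the leading factor is a constant.

Expand the product. A term that reduces the number of free labels by $b$ equals $\pm M^{-b}$ times a moment under independent labels, with the corresponding levels merged. By Hölder's inequality, that moment is at most $1$ in absolute value for two cells, and at most $B^4$ for four. Thus second moments change by $O(1/M)$ and fourth moments by $O(B^4/M)$.

For four cells of which no two share a level, the terms with $b\le1$ vanish. The change is then $O(B^4/M^2)$.

*Trades.* Let $J'=\lceil J/2\rceil$, and let $Z_i$ be the signed sum of $L$ over the $i$th trade. The sign vectors are orthogonal and lie in $\ker A_S^\top$, so $Q\ge\sum_iZ_i^2/(2\ell)$.

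Under independent labels the $Z_i$ are independent, and regularity gives $\ell\le\mathbb EZ_i^2\le2\ell$. Only $O(\ell^2)$ quadruples of cells in a trade have no isolated member, so $\mathbb EZ_i^4\le CB^4\ell^2$.

Within any two trades, $O(\ell^3)$ quadruples contain two equal or linked cells. Passing to the true labels therefore changes $\mathbb EZ_i^2$ by $O(\ell^2/M)$, and changes $\mathbb E(Z_i^2Z_{i'}^2)$ by
$$O\{B^4(\ell^3/M+\ell^4/M^2)\}=o(\ell^2).$$
By Chebyshev's inequality,
$$\Pr(Q<J'/4)\le CB^4/J'+o(1).$$

A vector in $\ker A_S^\top$ takes opposite values at the two ends of each link. So $\operatorname{df}(S)$ is at most the number of connected components. A component with $j$ cells has $qj/2>5j/4$ links, and hence more than $c_0\ell$ cells. Thus $J'\le\operatorname{df}(S)\le2J'/c_0$, which proves this case.

*Crowded sets.* Here $\operatorname{df}(S)\ge cn/\log M$ and $m\ge M^{1/3}$, so $nm^{-1/4}=o\{\operatorname{df}(S)\}$.

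Write $\mathbb E(L_SL_S^\top)=I+R$, where $R$ has zero diagonal. The comparison above and the pair bounds give $\|R\|_F^2\le Cn^2m^{-3/2}$. The projection $I-\Pi$ has rank at most $qm$. Hence
$$|\mathbb EQ-\operatorname{df}(S)|=|\operatorname{tr}\{(I-\Pi)R\}|\le Cnm^{-1/4}.\tag{S.3}$$

Put $f=Q^{1/2}$ and $w=\Pi L_S/f$, with $w=0$ if $f=0$. Let $S_{ka}$ be the set of cells that use level $(k,a)$. Exchanging the labels of $(k,a)$ and $(k,b)$ subtracts from $L_S$ a vector $\eta^{kab}$ supported on $S_{ka}\cup S_{kb}$. It lowers $f$ by at most $w^\top\eta^{kab}$. Define
$$V_{ka}=\frac1M\sum_{b\ne a}\sum_{e\in S_{ka}}(\eta_e^{kab})^2.$$
By Minkowski's inequality, $\mathbb EV_{ka}^2\le16B^4|S_{ka}|^2$. Lemma S.3 and the Cauchy–Schwarz inequality give
$$\operatorname{Var}f\le2\,\mathbb E\sum_{k,a}V_{ka}\sum_{e\in S_{ka}}w_e^2\le2q\,\mathbb E\max_{k,a}V_{ka}\le CB^2\Big(\sum_{k,a}|S_{ka}|^2\Big)^{1/2}\le CB^2nm^{-1/4}.$$
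Together with (S.3), this shows that $Q/\operatorname{df}(S)\to1$ in probability. ∎

## S3. Proofs of the asymptotic results

### Proof of Theorem 1

*Lower bound.* If $n<2\ell$, then $\Psi(cn)=0$ for small $c$. If $2\ell\le n\le Kn_2$, Lemma A.2 gives $\operatorname{df}(S)\ge J/2\ge cn/n_1$, because $(M/n_1)^{1/2}=n_2/n_1$. If $n>Kn_2$, Lemma A.3 gives
$$\operatorname{df}(S)\ge|S|-v(S)\ge c_1n\log(n/n_2)/\log M,$$
which also dominates $n/n_1$. In each case $\operatorname{df}(S)\ge\Psi(cn)$ for small $c$.

*Upper bound.* For $n>n_3$, the ratio $\log(n/n_2)/\log M$ is bounded away from zero, and $D(n)\le n$ suffices. So let $n\le n_3$.

Put $\lambda_0=\lfloor cn_1\rfloor$, where $C_0c^{q/2-1}\le1/2$, and define
$$\phi_j=\frac{\log_+\{2C_0(j/n_2)^{q-2}\}}{\log(M/j)},\qquad1\le j\le n_3.$$
Apply Lemma A.1 with $\lambda=\min(\lambda_0,j)$. The expected number of $\lambda_0$-tight sets of size $j$ with $\operatorname{df}\ge\phi_jj$ is at most $2^{-j}$, and it tends to zero for each fixed $j$. Hence, with probability $1-o(1)$, there is no such set for any $1\le j\le n_3$.

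Now take any $S$ with $|S|\le n$. Choose $S'\subset S$ to maximize $\operatorname{df}(S')-|S'|/\lambda_0$, and form the vectors $u_e$ for $S'$. For $T\subset S'$, the rank–nullity theorem and maximality give
$$\operatorname{rank}\{u_e:e\in T\}=\operatorname{df}(S')-\operatorname{df}(S'\setminus T)\ge|T|/\lambda_0.$$
By Lemma S.1, $S'$ is empty or $\lambda_0$-tight. Since $\log(M/j)\ge c\log M$ for $j\le n_3$, we obtain
$$\operatorname{df}(S)\le\frac n{\lambda_0}+\operatorname{df}(S')\le\frac n{\lambda_0}+\frac{Cn\log_+(Cn/n_2)}{\log M}.$$
If $n<\lambda_0$, the right side is less than one, so $D(n)=0$. Otherwise it is at most $\Psi(Cn)$ for a larger $C$. ∎

### Proof of Theorem 2

*(i)* Under both hypotheses, give the values $g_k(a)$ independent $N(0,\tau^2)$ priors. Under the alternative, add a table $\xi$ with independent $N(0,2\rho^2)$ entries.

Decompose $\xi$ into its additive projection, which is absorbed in $g$, and a remainder $L$. Each entry of the projection has variance at most $2\rho^2qM^{1-q}$. By the law of large numbers, $\|L\|_2^2/\rho^2\to2$ and $\|L\|_4/\|L\|_2\to3^{1/4}$. So $L\in\mathcal L(\rho)$ with probability $1-o(1)$, and this probability does not depend on $\rho$.

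Fix the procedure's random seed, and a pool with distinct cells and $D(n)\le\Psi(Cn)$. The two mixtures are then
$$Y=A_{[N]}g+\sigma\varepsilon,\qquad\sigma^2=1\quad\text{or}\quad\sigma^2=1+2\rho^2.$$
Suppose $S$ has been labeled and the next unit has design row $a^\top$. Put $s=\sigma^2/\tau^2$. The choices depend only on labels already seen. Hence the next label is conditionally normal, with mean and variance
$$a^\top A_S^\top(A_SA_S^\top+sI)^{-1}Y_S\qquad\text{and}\qquad\sigma^2\{1+a^\top(A_S^\top A_S+sI)^{-1}a\}.$$

Let $\tau\to\infty$. There are finitely many pairs $(S,a)$, so the following limits are uniform over them.

- The coefficients of the mean are smooth at $s=0$, since $A_Sa$ lies in the range of $A_SA_S^\top$. The two means thus differ by $O(\tau^{-2})\|Y\|$, which tends to zero in $L_2$.
- If $a^\top$ is outside the row space of $A_S$, the ratio of the two variances tends to $1$.
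- If $a^\top$ is in that row space, the ratio tends to $1+2\rho^2$.

The last case occurs at most $D(n)$ times along any path. By the chain rule, the Kullback–Leibler divergence of the alternative mixture from the null mixture has upper limit at most
$$\tfrac12\{2\rho^2-\log(1+2\rho^2)\}D(n)\le\rho^4\Psi(Cn).$$
Apply Pinsker's inequality, and average over the seed and the pool. The excluded pools and tables have probability $o(1)$, and the null mixture is rejected with probability at most $\alpha$. This proves (i).

*(ii)* Let $c'$ be the lower constant in Theorem 1, and take $c=c'/b$ for a large integer $b$. The condition $\rho^4\Psi(cn)\ge1$ implies $\Psi(cn)\ge1$, since $\Psi$ takes no value in $(0,1)$. With probability $1-o(1)$, Step 1 therefore gives
$$d:=\operatorname{df}(S)\ge b\Psi(cn)\ge b\max(1,\rho^{-4}).$$

The law of the pool is invariant under relabeling of the levels, and Step 1 commutes with relabeling. So Lemma A.4 applies to the selected subsample. With probability at least $1-CB^4/b-o(1)$,
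$$Q\ge c''\rho^2d\ge c''(bd)^{1/2},$$
where $c''$ does not depend on $b$.

Given the pool and $S$, the statistic is noncentral chi-square with mean $d+Q$ and variance $2d+4Q$. The critical value is at most $d+(2d/\alpha)^{1/2}$. For large $b$, Chebyshev's inequality gives power at least $1-\beta-o(1)$. ∎

### Proof of Corollary 1

If $n$ is a small multiple of $\min(n_1\rho^{-4},n_2)$, the logarithmic term of $\Psi(Cn)$ vanishes and $\rho^4\Psi(Cn)$ is small. Theorem 2(i) then rules out power $1-\beta$.

If $n$ is a large multiple of the same quantity, then $\rho^4\Psi(cn)\ge1$. When the minimum is $n_1\rho^{-4}$, this uses $\rho\le1$. When it is $n_2$, this uses $\rho^4\ge\log M/n_2$. Apply Theorem 2(ii) with $\beta/2$. ∎

### Proof of Proposition 1

Each minor of $A_S$ is a polynomial in the multipliers. It is a nonzero polynomial exactly when its units can be matched to its levels. Almost surely, therefore, the rank is the size of a largest matching. The defect form of Hall's theorem gives
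$$\operatorname{df}(S)=\max_{T\subset S}\{|T|-v(T)\}.$$
The lower bound now follows from Lemma A.3.

For the upper bound, let $j\le n_3$, $\phi\in[0,1]$ and $v=\lfloor(1-\phi)j\rfloor$. The expected number of sets of $j$ units that use at most $v$ levels is at most
$$\binom Nj\frac{(qM)^v}{v!}(j/M)^{qj}\le\{C_0(j/n_2)^{q-2}(j/M)^\phi\}^j,$$
after enlarging $C_0$. Take $\phi=\phi_j$ and sum over $j$, as in the proof of Theorem 1. Values $\phi_j>1$ need no argument. With probability $1-o(1)$, every set $T$ of size $j\le n_3$ has $|T|-v(T)\le\phi_jj$. This gives the bound for $n\le n_3$. For larger $n$, the bound $D(n)\le n$ suffices. ∎
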